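Claude

*Autonomous unpublished manuscript*

Article

# Minimax Portfolios as Mutual Funds: A Sharp Approximate Separation Theorem for a Class of Dynamic Factor Markets

**Abstract**

A minimax portfolio weights the assets it holds inversely to their deviations. This paper asks whether a few such portfolios can serve every risk-averse investor. The market has $n$ assets, $K$ common factors with arbitrary integrable dynamics, and unrestricted short selling. The standardized residuals are independent across periods and independent of the factors. Within a period, their law is either invariant under permutations and sign changes, or i.i.d. with skewness bounded in the convex order. For fixed $K$ and a fixed skewness bound, we construct $O(\varepsilon^{-(K+2)/2}\log n)$ minimax portfolios per period, weighted by inverse residual deviations. By trading only these funds, every risk-averse investor does at least as well as by trading all assets with the residuals multiplied by $1+\varepsilon$. The funds depend neither on preferences nor on the shapes of the distributions, and the tolerance $\varepsilon$ does not grow with the horizon. For $n\ge\varepsilon^{-(K+2)}$, a matching lower bound shows that, in the worst case, no system of funds of any form has smaller order.

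**Keywords:** minimax rule; mutual fund separation; deviation measure; stochastic dominance; multi-period portfolio selection

**MSC:** 91G10; 60E15; 52A27

## 1. Introduction

Since Markowitz [1], portfolio theory has sought rules that describe risk faithfully and remain usable when the number of assets is large. Konno and Yamazaki [2] obtained a linear program by measuring risk with the absolute deviation. Cai et al. [3] went further and used only the largest deviation of an individual position. Their minimax rule selects a group of assets and weights its members inversely to their deviations. Meng et al. [4] allowed short selling and the general deviation measures of Rockafellar et al. [5], and Yu et al. [6] treated several periods.

Yang and Luo [7] recently combined these directions. They derived closed-form multi-period strategies for an investor who may change the deviation measure from one period to the next. They also pointed out that the minimax risk function ignores dependence between assets. This leaves a basic question. Are minimax portfolios useful to an investor who cares about the actual distribution of wealth, has arbitrary risk-averse preferences, and faces correlated assets?

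A natural setting for this question is mutual fund separation. Ross [8] characterized the return distributions for which a few funds serve all risk-averse investors exactly. Elliptical distributions are the main example (see Chamberlain [9] and Owen and Rabinovitch [10]). Simaan [11] added one non-elliptical factor, and Framstad [12] obtained separation with $K+2$ funds for $K$ arbitrary factors and an elliptical residual vector. Continuous-time results appear in [13,14]. Outside such classes, different deviation measures generally lead to different funds [15], and Arvanitis et al. [16] reject two-fund separation empirically. The elliptical assumption is restrictive, since an elliptical vector with independent nondegenerate coordinates must be Gaussian.

This paper gives up rotation invariance of the residuals and keeps only a common shape, as specified in Assumption 1. There are three contributions. First, $O(\varepsilon^{-(K+2)/2}\log n)$ minimax funds suffice for all risk-averse investors over any finite horizon, at the cost of a factor $1+\varepsilon$ in residual risk (Theorem 1). Second, for $n\ge\varepsilon^{-(K+2)}$ this order is the best possible in the worst case, even for funds of arbitrary form chosen with full knowledge of the distributions (Theorem 2). Third, the factor $\log n$ is already necessary for Laplace, finite-variance Student and symmetric bounded residuals (Proposition 1). Thus the minimax form, introduced for computational convenience, yields an order-optimal system of mutual funds.

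Several ingredients come from other fields. We use the polytope approximation of Dudley [17] and Bronshtein and Ivanov [18], in the form of the kernels of Agarwal et al. [19]. It is applied to slices of a lift zonoid (see Koshevoy and Mosler [20]). Logarithmically many scales also occur in the simultaneous optimization of symmetric norms, studied by Goel and Meyerson [21]. The closest result of that kind is due to Gupta et al. [22]. For a covering polyhedron with a fixed number of constraints, they find a polylogarithmic menu of solutions that is $(1+\varepsilon)$-optimal for ordered norms and $O(\log n)$-optimal for all symmetric monotone norms. Funds can be combined, so our problem concerns linear spans instead of menus. For a single $L_p$ norm, related finite-rank approximations go back to Pełczyński and Rosenthal [23]. The lower bound uses a discrete, multi-scale counterpart of the width estimate for half-space indicators in Siegel and Xu [24].

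The scope of the results should be kept in mind. They concern combinations of minimax funds, possibly with short positions, and do not assert that the single strategy of [7] is nearly optimal. The common residual shape cannot simply be omitted (Remark 4). The sharp power of $\varepsilon$ is established with specially constructed distributions, and the constants are not optimized.

Section 2 describes the market and defines approximate separation. Section 3 constructs the funds and states the lower bounds. Section 4 concludes, and Appendix A proves the lower bounds.

Throughout, $e=(1,\dots,1)^T$, $\mathbf 1_S$ is the indicator vector of a set $S$, and $|x|$ is the Euclidean norm. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, coordinatewise for vectors. For integrable random variables, $X\le_{cx}X'$ means that $E\varphi(X)\le E\varphi(X')$ for every convex $\varphi$. The letter $C$ denotes absolute constants.

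## 2. Notation and Problem Formulation

There are $n\ge2$ risky assets, $N$ periods and $K\ge0$ factors. Put $d:=K+2$. The vector of return rates in period $t$ is

$$R_t=r_t+B_tF_t+\sigma_tQ_t\xi_t. \tag{1}$$

The vector $r_t\in\mathbb R^n$, the $n\times K$ matrix $B_t$ with rows $b_{t,j}^T$, and the matrix $Q_t=\operatorname{diag}(q_{t,1},\dots,q_{t,n})$ with $q_{t,j}>0$ are deterministic. The factors $F_t\in\mathbb R^K$ and the common volatility $\sigma_t\ge0$ are among the coordinates of a random state vector $Y_t$. The vector $\xi_t\in\mathbb R^n$ contains the standardized residuals. Write $Y=(Y_1,\dots,Y_N)$ and $\xi=(\xi_1,\dots,\xi_N)$.

**Assumption 1.** *The variables $F_t,\sigma_t,\xi_t$ are integrable, and $Y,\xi_1,\dots,\xi_N$ are mutually independent. Moreover, one of the following holds:*

*(a) the law of each $\xi_t$ is invariant under permutations and sign changes of the coordinates, in which case we set $\kappa=1$;*

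*(b) each $\xi_t$ has i.i.d. coordinates, and there is $\kappa\ge1$ such that $-\xi_{t,1}\le_{cx}\kappa\,\xi_{t,1}$ for all $t$.*

**Remark 1.** The process $Y$ may have any serial dependence, and the factors need not be centered. Predictable risk premia and stochastic volatility are therefore allowed. Case (a) includes all integrable spherical laws. In case (b) the residuals have mean zero, and $\kappa$ bounds their skewness. Symmetric laws admit $\kappa=1$, and every bounded nondegenerate centered law admits $\kappa=\|\xi_{t,1}\|_\infty/E(\xi_{t,1})_+$.

A *strategy* is a sequence $x_1,\dots,x_N$ in $\mathbb R^n$ such that $x_t$ is a Borel function of $(Y_s,\xi_s)_{s<t}$, the variable $(1+|F_t|+\sigma_t)|x_t|$ is integrable, and

$$V_0=1,\qquad e^Tx_t=V_{t-1},\qquad V_t=V_{t-1}+R_t^Tx_t,\qquad t=1,\dots,N. \tag{2}$$

Applied to the residual scales, the minimax risk function is $\omega_t(x)=\max_j q_{t,j}|x_j|$.

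**Definition 1.** *The minimax fund on a nonempty set $S\subset\{1,\dots,n\}$ is $f_{t,S}:=Q_t^{-1}\mathbf 1_S$.*

**Remark 2.** The fund $f_{t,S}$ minimizes $\omega_t$ among portfolios of the same cost supported on $S$. If $K=0$, then $\mathcal D(R_{t,j})=q_{t,j}\mathcal D(\sigma_t\xi_{t,1})$ for each of the three deviation measures $\mathcal D$ used in [7]. All three therefore give the same funds up to scale. The portfolios derived in [7] are multiples of $f_{t,S}-f_{t,S^c}$, where $S$ consists of the assets with the highest expected returns and $f_{t,\emptyset}:=0$.

To measure the loss from using few funds, we define the *$\varepsilon$-inflated market* by

$$R_t^\varepsilon=r_t+B_tF_t+(1+\varepsilon)\sigma_tQ_t\xi_t. \tag{3}$$

Its strategies satisfy (2) with $R^\varepsilon_t$ in place of $R_t$, and their wealth is denoted by $V_t^\varepsilon$.

**Definition 2.** *Linear subspaces $L_1,\dots,L_N$ of $\mathbb R^n$ are $\varepsilon$-sufficient if, for every nondecreasing concave $u:\mathbb R\to\mathbb R$,*

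$$\sup_{\text{strategies with }x_t\in L_t}Eu(V_N)\ \ge\ \sup_{\text{all strategies}}Eu(V_N^\varepsilon).$$

The dimension of $L_t$ is the number of funds needed in period $t$, and $\varepsilon=0$ is exact separation. The problem is to determine how small this dimension can be, and whether minimax funds attain the smallest order.

A deviation measure $\mathcal D$ in the sense of [5] satisfies, in particular, $\mathcal D(X+c)=\mathcal D(X)$ and $\mathcal D(\lambda X)=\lambda\mathcal D(X)$ for $\lambda>0$. We call it *consistent* if $X\le_{cx}X'$ implies $\mathcal D(X)\le\mathcal D(X')$. The standard, absolute, lower semi-absolute and CVaR deviations are consistent.

## 3. Construction and Optimality of the Minimax Funds

We use the coordinates $z=Q_tx$, in which minimax funds are indicator vectors. Let $P_t$ be the $d\times n$ matrix with columns

$$p_{t,j}:=\frac1{q_{t,j}}\,(1,\ r_{t,j},\ b_{t,j}^T)^T. \tag{4}$$

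Then $P_tz$ lists the cost $e^Tx$, the return $r_t^Tx$ and the factor exposures $B_t^Tx$.

The first lemma is a version of the classical approximation in [17–19]. Its proof is included for completeness.

**Lemma 1.** *Let $Z\subset\mathbb R^{d+1}$ be a polytope and $0<\eta\le1$. There is a set of at most $(Cd/\eta)^{d/2}$ vertices of $Z$ whose convex hull $Z'$ satisfies $Z\subset Z'+\eta(Z'-Z')$.*

**Proof.** Let $D\le d+1$ be the dimension of $Z$. The case $D\le1$ is trivial. The statement is affinely invariant, so by John's theorem we may assume $\mathbb B\subset Z\subset D\mathbb B$, where $\mathbb B$ is the unit ball of $\mathbb R^D$.

Put $\delta=\sqrt{D\eta}$. The sphere of radius $2D$ has a $\delta$-net with at most $(CD/\eta)^{(D-1)/2}$ points. Project each net point onto $Z$, and write the projection as a convex combination of at most $D+1$ vertices. Let $Z'$ be the convex hull of all these vertices. Their number satisfies the stated bound.

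Given a unit vector $v$, let $y$ maximize $v^Ty$ over $Z$, and choose $s\ge D$ such that $a=y+sv$ lies on the sphere. Take a net point $a'$ with $|a-a'|\le\delta$, and let $y'\in Z'$ be its projection. Since $(a'-y')^T(y-y')\le0$,

$$s\,v^T(y-y')=(a-y)^T(y-y')\le\delta|y-y'|-|y-y'|^2\le\delta^2/4.$$

The support functions therefore satisfy $h_Z\le h_{Z'}+\eta/4$ on unit vectors. As $h_Z\ge1$, we have $h_{Z'}\ge3/4$ and $h_{Z'-Z'}\ge3/2$. Hence $h_Z\le h_{Z'}+\eta h_{Z'-Z'}$. $\square$

Let $\mathcal M$ be the finite set of matrices obtained from an $n\times n$ permutation matrix by replacing any subset of its ones with $-1/\kappa$. Define

$$H(z):=\operatorname{conv}\{Mz: M\in\mathcal M\}.$$

This set contains every vector obtained by permuting the coordinates of $z$ and multiplying each by a number in $[-1/\kappa,1]$. The next lemma is the core of the construction.

**Lemma 2.** *Let $P$ be a $d\times n$ matrix and $0<\varepsilon\le1$. There are a family $\mathcal S$ of at most $(Cd\kappa/\varepsilon)^{d/2}\log n$ nonempty sets and a Borel map $\Phi:\mathbb R^n\to\operatorname{span}\{\mathbf 1_S:S\in\mathcal S\}$ such that, for all $z$,*

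$$P\Phi(z)=Pz,\qquad \Phi(z)\in(1+\varepsilon)H(z). \tag{5}$$

**Proof.** Put $\eta=\varepsilon/(5\kappa)$. For each $m=1,2,4,\dots$ not exceeding $n$, apply Lemma 1 to

$$Z_m:=\operatorname{conv}\{(|S|,P\mathbf 1_S): m\le|S|<2m\}\subset\mathbb R^{d+1}. \tag{6}$$

For each selected vertex choose one set $S$ that produces it. Call the resulting family $\mathcal S_m$, and let $\mathcal S=\bigcup_m\mathcal S_m$. There are at most $\log_2(2n)$ values of $m$, so $\mathcal S$ has the stated size.

We first replace indicator vectors. Let $U_k:=\{v\in[0,1]^n:e^Tv\le k\}$, and consider any set $S$ with $m\le k=|S|<2m$. By Lemma 1 there are $v_1,v_2,v_3\in\operatorname{conv}\{\mathbf 1_{S'}:S'\in\mathcal S_m\}$ such that $w_S:=v_1+\eta(v_2-v_3)$ satisfies $Pw_S=P\mathbf 1_S$ and $e^Tw_S=k$.

Each $e^Tv_i$ lies in $[m,2m)$. Hence $e^Tv_1\le k+\eta m\le(1+\eta)k$, which gives $v_1\in(1+\eta)U_k$. Also $v_2,v_3\in2U_k$. Since $U_k$ is convex,

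$$w_S\in(1+3\eta)U_{|S|}-2\eta\,U_{|S|}. \tag{7}$$

Set $w_\emptyset=0$.

For general $z$ and $s>0$, put $S^\pm(s)=\{j:\pm z_j>s\}$. Then $z=\int_0^\infty(\mathbf 1_{S^+(s)}-\mathbf 1_{S^-(s)})\,ds$. Define

$$\Phi(z):=\int_0^\infty\big(w_{S^+(s)}-w_{S^-(s)}\big)\,ds.$$

This map is piecewise linear, takes values in the required span, and satisfies $P\Phi(z)=Pz$.

It remains to prove the inclusion in (5). For $a\in\mathbb R^n$, let $g_k(a):=\max_{v\in U_k}a^Tv$, which is the sum of the $k$ largest coordinates of $a_+$. With a star denoting decreasing rearrangement, put

$$g(a):=\int_0^\infty\big(g_{|S^+(s)|}(a)+g_{|S^-(s)|}(-a)\big)\,ds=\sum_i(a_+)^*_i(z_+)^*_i+\sum_i(a_-)^*_i(z_-)^*_i.$$

By (7),

$$a^T\Phi(z)\le(1+3\eta)g(a)+2\eta\,g(-a).$$

Place the positive coordinates of $z$ at the positions of the positive coordinates of $a$, matching them in decreasing order for as long as both are available. Do the same for the negative coordinates, in decreasing order of absolute value, and fill the other positions with zeros. The resulting vector $y$ satisfies $a^Ty=g(a)$, and both $y$ and $-y/\kappa$ belong to $H(z)$.

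Applying this observation to $a$ and to $-a$ gives $g(a)\le h_{H(z)}(a)$ and $g(-a)\le\kappa h_{H(z)}(a)$. Thus

$$a^T\Phi(z)\le(1+5\kappa\eta)h_{H(z)}(a)=(1+\varepsilon)h_{H(z)}(a)$$

for every $a$, which proves (5). $\square$

**Remark 3.** The selected sets are obtained by ranking. A vertex of (6) is the unique maximizer of a generic linear functional. Comparison with other sets of the same size shows that $S$ consists of the $|S|$ assets with the highest scores $\theta^Tp_{t,j}$, for a generic $\theta\in\mathbb R^d$. For $K=0$, the ranking is by $(r_{t,j}-\tau)/q_{t,j}$, in one direction or the other, for some hurdle rate $\tau$.

We now pass to several periods. For elliptical residuals, one can run a given strategy on a rotated copy of the noise (see [12], Section 4). The following proof runs it on a randomly rearranged copy and then averages the positions.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $0<\varepsilon\le1$. For each $t$ there are at most*

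$$\Big(\frac{C(K+2)\kappa}{\varepsilon}\Big)^{(K+2)/2}\log n$$

*minimax funds, depending only on $r_t,B_t,Q_t,\kappa$ and $\varepsilon$, whose spans $L_t$ have the following property. For every strategy in the $\varepsilon$-inflated market, with wealth $V^\varepsilon$, there is a strategy in the original market, with $x'_t\in L_t$ and wealth $V'$, such that:*

*(i) $EV'_t=EV^\varepsilon_t$ for all $t$, and $V'_t>0$ almost surely whenever $V_t^\varepsilon>0$ almost surely;*

*(ii) $Eu(V'_1,\dots,V'_N)\ge Eu(V^\varepsilon_1,\dots,V^\varepsilon_N)$ for every concave $u:\mathbb R^N\to\mathbb R$;*

*(iii) if $V_N^\varepsilon$ is square integrable, then $\mathcal D(V'_N)\le\mathcal D(V^\varepsilon_N)$ for every consistent deviation measure $\mathcal D$.*

*In particular, $L_1,\dots,L_N$ are $\varepsilon$-sufficient.*

**Proof.** Apply Lemma 2 to $P_t$, obtaining $\Phi_t$ and a family of sets. Let $L_t$ be the span of the minimax funds on these sets.

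Enlarge the probability space by independent uniform variables that are independent of $(Y,\xi)$. Each randomization below uses new ones. Let $\bar E$ denote integration over these auxiliary variables only, so that $\bar E=E(\,\cdot\mid Y,\xi)$.

*Step 1: Copies of the residuals.* For each $M\in\mathcal M$ there is a vector $\xi_t^M$, constructed from $\xi_t$ and auxiliary variables, such that

$$\xi_t^M\ \text{has the law of }\xi_t,\qquad \bar E\,\xi_t^M=M^T\xi_t. \tag{8}$$

In case (a), take $\xi_t^M=M^T\xi_t$.

In case (b), we use Strassen's theorem [25]: if $X\le_{cx}X'$, then some mean-preserving Markov kernel carries the law of $X$ to that of $X'$. Apply it independently to each $-\xi_{t,j}/\kappa$. This gives variables $\xi^-_{t,j}$ with the law of $\xi_{t,j}$ and with $\bar E\xi^-_{t,j}=-\xi_{t,j}/\kappa$. Each coordinate of $M^T\xi_t$ equals $\xi_{t,j}$ or $-\xi_{t,j}/\kappa$, and each index $j$ occurs once. Replacing the coordinates of the second kind by $\xi^-_{t,j}$ gives (8).

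*Step 2: A simulated investor.* By (5), there is a probability vector $\pi_t(z)$ on $\mathcal M$ with

$$\Phi_t(z)=(1+\varepsilon)\sum_{M}\pi_{t,M}(z)\,Mz.$$

The possible choices form a nonempty compact set and have closed graph in $z$, so $\pi_t$ can be chosen Borel.

Let $(x_t)$ be the given strategy. Recursively in $t$, put

$$\tilde x_t=x_t\big((Y_s,\tilde\xi_s)_{s<t}\big),\qquad \tilde z_t=Q_t\tilde x_t,$$

draw $M_t$ according to $\pi_t(\tilde z_t)$, and set $\tilde\xi_t=\xi_t^{M_t}$.

The family $(\xi_t^M)_{M\in\mathcal M}$ is independent of $(Y,\tilde\xi_1,\dots,\tilde\xi_{t-1},M_t)$. By (8) and induction, $(Y,\tilde\xi)$ has the law of $(Y,\xi)$. Consequently, the process defined by $\tilde V_0=1$ and

$$\tilde V_t=\tilde V_{t-1}+(r_t+B_tF_t)^T\tilde x_t+(1+\varepsilon)\sigma_t\tilde z_t^T\tilde\xi_t \tag{9}$$

has the law of $V^\varepsilon$, and $e^T\tilde x_t=\tilde V_{t-1}$ almost surely.

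*Step 3: Averaging.* Define

$$x'_t:=Q_t^{-1}\bar E\,\Phi_t(\tilde z_t),\qquad V'_t:=\bar E\,\tilde V_t.$$

The vector $\tilde z_t$ depends only on $(Y_s,\xi_s)_{s<t}$ and auxiliary variables. Hence $x'_t$ is a Borel function of $(Y_s,\xi_s)_{s<t}$ with values in $L_t$. It has the required integrability because $\|\Phi_t(z)\|_1\le2\|z\|_1$.

The first relation in (5) gives

$$e^Tx'_t=\bar E\,e^T\tilde x_t=V'_{t-1},\qquad (r_t+B_tF_t)^Tx'_t=\bar E\,(r_t+B_tF_t)^T\tilde x_t.$$

Integrating first over the auxiliary variables of period $t$, we also obtain

$$\bar E\big[(1+\varepsilon)\tilde z_t^T\tilde\xi_t\big]=\bar E\Big[(1+\varepsilon)\sum_M\pi_{t,M}(\tilde z_t)(M\tilde z_t)^T\xi_t\Big]=(Q_tx'_t)^T\xi_t. \tag{10}$$

Applying $\bar E$ to (9) now yields $V'_t=V'_{t-1}+R_t^Tx'_t$. Thus $(x'_t)$ is a strategy in the original market. Its wealth path is the conditional expectation of a path with the law of $V^\varepsilon$. This proves (i), and the conditional Jensen inequality proves (ii) and (iii). $\square$

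For a single period, the guarantee can also be stated entirely within the original market.

**Corollary 1.** *In addition to the assumptions of Theorem 1, suppose that $R_t$ is square integrable and that $\sigma_t$ is independent of $F_t$. For every $x\in\mathbb R^n$ there is $x'\in L_t$ with the same cost, expected return and factor exposures such that*

$$\mathcal D(R_t^Tx')\le(1+\varepsilon)\,\mathcal D(R_t^Tx)$$

*simultaneously for all consistent deviation measures $\mathcal D$.*

**Proof.** Take $x'=Q_t^{-1}\Phi_t(Q_tx)$. Write $R_t^Tx=\mu+X_1+X_2$, where $\mu$ is the mean, $X_1=(F_t-EF_t)^TB_t^Tx$ and $X_2=\sigma_t\xi_t^TQ_tx$. The computation (10), with the deterministic vector $Q_tx$ in place of $\tilde z_t$, shows that

$$R_t^Tx'-\mu\le_{cx}X_1+(1+\varepsilon)X_2.$$

Since $X_1$ is centered, $X_1\le_{cx}(1+\varepsilon)X_1$. Since $X_1$ and $X_2$ are independent, it follows that $R_t^Tx'-\mu\le_{cx}(1+\varepsilon)(R_t^Tx-\mu)$. $\square$

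The next theorem shows that more elaborate funds cannot improve the order in Theorem 1. It and the subsequent proposition are proved in Appendix A.

**Theorem 2.** *For every $K\ge0$ there is $c_K>0$ with the following property. Let $0<\varepsilon\le1$ and $n\ge\max\{2,\varepsilon^{-(K+2)}\}$. There is a one-period market (1), with $\sigma_1=1$, independent symmetric factors and i.i.d. symmetric residuals, all having finite moments of every order, in which every $\varepsilon$-sufficient subspace $L$ satisfies*

$$\dim L\ge c_K\,\varepsilon^{-(K+2)/2}\log n.$$

For fixed $K$ and $\kappa$, and in this range of $n$, the worst-case number of funds is therefore

$$\Theta\big(\varepsilon^{-(K+2)/2}\log n\big),$$

and minimax funds attain it. Without factors, the order is $\varepsilon^{-1}\log n$. The dependence on $n$ already occurs for familiar distributions.

**Proposition 1.** *Let the residuals be i.i.d. with a nondegenerate symmetric bounded law, a Laplace law, or a Student law with $\nu>2$ degrees of freedom. There is $c>0$, depending only on that law, such that for every $n\ge2$ some one-period market $R=r+\xi$ has the following property: every $\varepsilon$-sufficient subspace with $0<\varepsilon\le1$ has dimension at least $c\log n$.*

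**Remark 4.** Suppose the assets fall into several classes whose residual vectors are independent and separately satisfy Assumption 1. Applying Lemma 2 and Step 1 within each class proves Theorem 1 with the bound multiplied by the number of classes. Some restriction of this kind is necessary. For suitable independent symmetric residuals with $n$ different laws, only $\mathbb R^n$ is $\varepsilon$-sufficient (Remark A1).

Algorithm 1 summarizes the construction for one period.

**Algorithm 1** Selection of the Minimax Funds

**Input:** $r_t,B_t,Q_t$; skewness bound $\kappa$; tolerance $\varepsilon$.
**Output:** Funds spanning $L_t$.

1. Set $\eta=\varepsilon/(5\kappa)$ and form $P_t$ by (4).
2. For each $m=1,2,4,\dots\le n$, select vertices of $Z_m$ as in Lemma 1.
3. For each selected vertex, record a set $S$ that produces it.
4. Return the funds $Q_t^{-1}\mathbf 1_S$.

## 4. Conclusions

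This paper examined whether minimax portfolios can serve investors who care about the full distribution of wealth. Under Assumption 1, and with short selling allowed, logarithmically many of them serve all risk-averse investors over any finite horizon, up to a factor $1+\varepsilon$ in residual risk. Factor exposures determine which assets enter each fund, while the weights within a fund follow the minimax rule. For fixed $K$ and $\kappa$ and for $n\ge\varepsilon^{-(K+2)}$, the number of funds has the optimal worst-case order in both $n$ and $\varepsilon$. Short-selling restrictions, transaction costs and residuals with no finite skewness bound are not covered.

## Appendix A

This appendix proves Proposition 1 and Theorem 2. Here $N=1$, and the time index is omitted. Definition 2 allows the fund portfolio to depend on the utility function. We first show that one portfolio can be chosen for all utilities.

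**Lemma A1.** *Suppose that $\Pr(R^Ty<0)>0$ for every $y\ne0$, and let $L$ be $\varepsilon$-sufficient. For every $x$ with $e^Tx>0$ there is $x'\in L$ such that $e^Tx'=e^Tx$ and*

$$Eu(R^Tx')\ge Eu\big((R^\varepsilon)^Tx\big)\quad\text{for all nondecreasing concave }u. \tag{A1}$$

**Proof.** By scaling, assume $e^Tx=1$. Sufficiency implies that $L^1:=\{y\in L:e^Ty=1\}$ is nonempty. For $a\in\mathbb R$, define on $L^1$

$$G_a(y):=E(a-R^Ty)_+-E\big(a-(R^\varepsilon)^Tx\big)_+.$$

Condition (A1) is equivalent to $G_a(x')\le0$ for all $a$ (see [26], Section 4.A). Each $G_a$ is convex and continuous. Its sublevel sets are compact, because the hypothesis gives $E(R^Ty)_-\ge c|y|$ for some $c>0$.

Suppose that no suitable $x'$ exists. By compactness, there are $a_1,\dots,a_m$ for which the sets $\{G_{a_i}\le0\}$ have empty intersection. The set

$$\{(G_{a_1}(y),\dots,G_{a_m}(y)):y\in L^1\}+[0,\infty)^m$$

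is then closed and convex and does not contain the origin. Strict separation gives $\lambda_i\ge0$ with $\inf_{y\in L^1}\sum_i\lambda_iG_{a_i}(y)>0$. The utility $u(v)=-\sum_i\lambda_i(a_i+1-v)_+$ contradicts Definition 2. $\square$

**Proof of Proposition 1.** Let $\phi_p(m):=\|\xi_1+\dots+\xi_m\|_p$, where subscripts now index assets. Then $\phi_2(m)/\phi_2(1)=m^{1/2}$. Moreover,

$$\phi_p(m)/\phi_p(1)\to m^\alpha\quad\text{as }p\uparrow p^*, \tag{A2}$$

with the following values of $p^*$ and $\alpha$.

- For a symmetric bounded law, $p^*=\infty$ and $\alpha=1$, since the norms converge to the essential supremum.
- For the Laplace law, $p^*=\infty$ and $\alpha=0$. Indeed, at unit scale, $\Gamma(p+1)=\phi_p(1)^p\le\phi_p(m)^p\le\Gamma(p+m)/\Gamma(m)$.
- For the Student law, $p^*=\nu$ and $\alpha=1/\nu$. Indeed, the tail of the sum is asymptotic to $m$ times the tail of one term ([27], Section VIII.8), and $\phi_p(1)\to\infty$ as $p\uparrow\nu$.

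In each case $\alpha\ne1/2$. Put $\beta=(\alpha+1/2)/2$ and $\Delta=|\alpha-1/2|/2$, and fix an integer $k$ with $k^\Delta\ge34$.

Choose disjoint groups of assets $S_1,\dots,S_J$ with $|S_l|=k^l$ and $J$ maximal. Set $r_j=\delta k^{l(\beta-1)}$ on $S_l$ and $r_j=0$ elsewhere. Here $\delta>0$ is so small that $|r^Ty|\le\frac14E|\xi^Ty|$ for all $y$. By symmetry, for $1\le p<p^*$,

$$\|(R^Ty)_-\|_p\ge\tfrac12\|\xi^Ty\|_p-|r^Ty|\ge\tfrac14\|\xi^Ty\|_p.$$

Thus Lemma A1 applies. Let $x^{(i)}\in L$ correspond to $x=\mathbf 1_{S_i}$. Taking $u(v)=-(v_-)^p$ in (A1) gives

$$\|\xi^Tx^{(i)}\|_p\le4(1+\varepsilon)\phi_p(k^i)\le8\phi_p(k^i).$$

Let $y_{il}$ be the average of the coordinates of $x^{(i)}$ over $S_l$. The conditional expectation of $\xi^Tx^{(i)}$ given $\sum_{j\in S_l}\xi_j$ is $y_{il}\sum_{j\in S_l}\xi_j$. Hence $|y_{il}|\phi_p(k^l)\le8\phi_p(k^i)$. Using $p=2$ and (A2),

$$|y_{il}|\le8\min\{k^{(i-l)/2},k^{(i-l)\alpha}\}=8k^{(i-l)\beta-|i-l|\Delta}.$$

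The matrix with entries $A_{il}=y_{il}k^{(l-i)\beta}$ therefore satisfies $\sum_{l\ne i}|A_{il}|\le16/33$. Taking $u(v)=v$ in (A1) gives $\sum_lA_{il}\ge1$, so $A_{ii}\ge17/33$. The matrix is strictly diagonally dominant, and hence $x^{(1)},\dots,x^{(J)}$ are linearly independent. Thus $\dim L\ge\max\{1,J\}\ge c\log n$. $\square$

For Theorem 2, we use distributions under which dominance controls each factor exposure and the residual positions separately. For $k=0,\dots,K$, let $\zeta_k$ take each of the values $\pm s!$ with probability $\exp(-(s!)^2)$, for every integer $s\ge2$ with $s\equiv k\pmod{K+1}$. Its remaining mass, which exceeds $1/2$, is at zero. All its exponential moments are finite.

Let $\sigma=1$, let the $k$-th factor have the law of $\zeta_k$, and let each residual have the law of $\zeta_0$, all independently. Every nonzero portfolio has a return that is unbounded below, so Lemma A1 applies.

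**Lemma A2.** *In this market, let $x\ne0$ and $x'$ satisfy (A1), and put $z=Qx$ and $z'=Qx'$. Then*

$$r^Tx'\ge r^Tx,\qquad |(B^Tx')_k|\le|(B^Tx)_k|\quad(1\le k\le K),$$

$$\|z'\|_1\le(1+\varepsilon)\|z\|_1,\qquad\|z'\|_\infty\le(1+\varepsilon)\|z\|_\infty.$$

**Proof.** The first inequality follows by taking $u(v)=v$. Put $\psi_k(\lambda)=\log E\exp(\lambda\zeta_k)$. Fix $c\in\mathbb R$ and $l\in\{0,\dots,K\}$, and let $s\to\infty$ with $s\equiv l\pmod{K+1}$.

In $E\exp(c\,s!\,\zeta_k)$, the atoms of absolute value below $s!$ contribute between $1/2$ and $\exp(|c|(s!)^2/s)$. Once $s\ge2|c|$, those above $s!$ contribute at most $2\sum_{i>s}\exp(-(i!)^2/2)\le1$. The atoms $\pm s!$ are present only if $k=l$, and then they contribute $2\exp(-(s!)^2)\cosh(c(s!)^2)$. Therefore

$$\frac{\psi_k(c\,s!)}{(s!)^2}\longrightarrow\begin{cases}(|c|-1)_+&\text{if }k=l,\\0&\text{if }k\ne l.\end{cases} \tag{A3}$$

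For $u(v)=-\exp(-\lambda v)$ with $\lambda>0$, condition (A1) reads

$$-\lambda r^Tx'+\sum_{k=1}^K\psi_k\big(\lambda(B^Tx')_k\big)+\sum_j\psi_0(\lambda z'_j)\le-\lambda r^Tx+\sum_{k=1}^K\psi_k\big(\lambda(B^Tx)_k\big)+\sum_j\psi_0\big(\lambda(1+\varepsilon)z_j\big).$$

Take $\lambda=s!/y$ with $y>0$, divide by $(s!)^2$, and use (A3). For $l\ge1$ we obtain

$$(|(B^Tx')_l|-y)_+\le(|(B^Tx)_l|-y)_+.$$

For $l=0$ we obtain

$$\sum_j(|z'_j|-y)_+\le\sum_j\big((1+\varepsilon)|z_j|-y\big)_+.$$

Letting $y\downarrow0$ proves the bounds on the exposures and on $\|z'\|_1$. Taking $y=(1+\varepsilon)\|z\|_\infty$ proves the last bound. $\square$

**Remark A1.** Use residue classes modulo $n$ instead, omit the factors, and give each residual its own law. The same argument yields $|z'_j|\le(1+\varepsilon)|z_j|$ for every $j$. By Lemma A1, every coordinate vector then belongs to $L$. This proves the last assertion of Remark 4.

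**Proof of Theorem 2.** Define

$$c_1=\frac{3}{2^{d+3}\pi^2},\qquad c_2=\frac{168d^2}{c_1},\qquad m=\Big\lfloor\frac1{2c_2\sqrt\varepsilon}\Big\rfloor.$$

If $m=0$, then $\varepsilon$ is bounded below in terms of $K$. The theorem then follows from Proposition 1, with residuals uniform on $\{-1,1\}$ and $B=0$. Assume from now on that $m\ge1$, and use the distributions of Lemma A2.

*Step 1: The assets.* By (4), any vector in $\mathbb R^d$ with positive first coordinate specifies an asset. Consider the grid

$$\mathcal G=\{\gamma_0+g/m:\ g\in\{0,\dots,m-1\}^d\},\qquad\gamma_0=(4d,0,-1,\dots,-1)^T.$$

Put $J=\lfloor\log_4(3\sqrt n+1)\rfloor$, so that $J\ge\frac14\log_4n$. For $0\le i<J$, *level* $i$ consists of $4^i$ assets with $p_j=2^{-i}\gamma$ for each $\gamma\in\mathcal G$. It has $n_i=4^im^d$ assets.

Since $m^d\le\varepsilon^{-d/2}\le\sqrt n$, these levels contain at most $n$ assets in total. Assign any remaining assets to level $J$, with $p_j=2^{-J}\gamma_0$. All factor loadings are negative.

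Let $L$ be $\varepsilon$-sufficient, and let $\Pi$ be the orthogonal projection onto $(QL)^\perp$.

*Step 2: Threshold portfolios are close to $QL$.* Fix $i<J$. Let $\theta=(1,\vartheta)$ with $\vartheta\in[0,1]^{d-1}$, and let $\tau\in[3d,5d]$. For every $\gamma\in\mathcal G$,

$$3d+2\le\theta^T\gamma\le5d-2/m. \tag{A4}$$

Put

$$a_j=2^i\theta^Tp_j-\tau,\qquad S=\{j:a_j>0\},\qquad z=z(\theta,\tau)=\mathbf 1_S.$$

By (A4), $a_j+\tau>0$ for all $j$. Also $a_j\ge1$ on the levels $l<i$, and $a_j\le-1$ on the levels $l>i$.

If $S\ne\emptyset$, apply Lemmas A1 and A2 to $x=Q^{-1}z$, obtaining $z'\in QL$. If $S=\emptyset$, take $z'=0$. The factor exposures of $x$ are nonpositive, so $Pz'\ge Pz$ in every coordinate. As $\theta\ge0$, the vector $w=z'/(1+\varepsilon)\in QL$ satisfies

$$\|w\|_\infty\le1,\qquad\|w\|_1\le|S|,\qquad\sum_j(a_j+\tau)w_j\ge(1-\varepsilon)\sum_{j\in S}(a_j+\tau). \tag{A5}$$

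For every $j$,

$$|a_j|\,|z_j-w_j|\le a_jz_j-(a_j+\tau)w_j+\tau|w_j|.$$

Indeed, for $j\in S$ the right side equals $a_j(1-w_j)+\tau(|w_j|-w_j)$, and for $j\notin S$ it is at least $-a_j|w_j|$. Summing and using (A4) and (A5), we obtain

$$\sum_j|a_j|\,|z_j-w_j|\le\varepsilon\sum_{j\in S}(a_j+\tau)\le5d\varepsilon\sum_{l\le i}2^{i-l}n_l\le10d\,\varepsilon\,n_i.$$

Since $|z_j-w_j|\le2$, it follows that

$$|\Pi z|^2\le|z-w|^2\le4\,\#\{j:|a_j|<\sqrt\varepsilon\}+20d\sqrt\varepsilon\,n_i.$$

Only assets of level $i$ can be counted in the first term. Each is counted for a set of $\tau$ of length at most $2\sqrt\varepsilon$. Therefore

$$\int_{3d}^{5d}|\Pi z(\theta,\tau)|^2\,d\tau\le(8+40d^2)\sqrt\varepsilon\,n_i\le42d^2\sqrt\varepsilon\,n_i.$$

Let $\delta=1/(3m)$. For $\tau\in[3d,5d-\delta]$, set $v(\theta,\tau)=z(\theta,\tau)-z(\theta,\tau+\delta)$. This is the indicator of the assets of level $i$ whose grid points satisfy $\tau<\theta^T\gamma\le\tau+\delta$. The last estimate gives

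$$\int_{[0,1]^{d-1}}\int_{3d}^{5d-\delta}|\Pi v|^2\,d\tau\,d\vartheta\le168d^2\sqrt\varepsilon\,4^im^d. \tag{A6}$$

*Step 3: The vectors $v$ fill $m^d$ dimensions.* For $y\in\mathbb R^n$, let $f_\gamma$ be the sum of the coordinates of $y$ over the $4^i$ assets with $p_j=2^{-i}\gamma$. Let $\Pi_i$ be the orthogonal projection onto the span of the indicators of these $m^d$ groups. Then $\sum_\gamma f_\gamma^2=4^i|\Pi_iy|^2$, and

$$y^Tv(\theta,\tau)=\sum_\gamma f_\gamma\,\mathbf 1\{\tau<\theta^T\gamma\le\tau+\delta\}.$$

By (A4), the right side vanishes for $\tau\notin[3d,5d-\delta]$. Put $\hat f(\chi)=\sum_\gamma f_\gamma\exp(-\mathrm i\chi^T\gamma)$. Plancherel's theorem gives

$$\int_{3d}^{5d-\delta}(y^Tv)^2\,d\tau=\frac1{2\pi}\int_{\mathbb R}|\hat f(\rho\theta)|^2\,\frac{4\sin^2(\rho\delta/2)}{\rho^2}\,d\rho.$$

Keep only $\rho\in[2\pi m,4\pi m]$, where $4\sin^2(\rho\delta/2)\ge3$, and integrate over $\vartheta$. The substitution $\chi=(\rho,\rho\vartheta)$ has Jacobian $\rho^{d-1}$. Its image contains the cube $[2\pi m,4\pi m]\times[0,2\pi m]^{d-1}$, on which the exponentials in $\hat f$ are orthogonal. Hence

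$$\iint(y^Tv)^2\,d\tau\,d\vartheta\ge\frac3{2\pi}\cdot\frac{(2\pi m)^d}{(4\pi m)^{d+1}}\sum_\gamma f_\gamma^2=\frac{c_14^i}{m}\,|\Pi_iy|^2. \tag{A7}$$

*Step 4: Adding the levels.* Sum (A7) over an orthonormal basis of $(QL)^\perp$ and compare with (A6). This yields

$$\operatorname{tr}(\Pi\Pi_i)\le c_2\sqrt\varepsilon\,m^{d+1}\le m^d/2.$$

The projections $\Pi_0,\dots,\Pi_{J-1}$ have rank $m^d$ and mutually orthogonal ranges. Consequently,

$$\dim L=\operatorname{tr}(\mathrm{Id}-\Pi)\ge\sum_{i=0}^{J-1}\operatorname{tr}\big((\mathrm{Id}-\Pi)\Pi_i\big)\ge\frac{Jm^d}{2}.$$

Finally, $m\ge(4c_2\sqrt\varepsilon)^{-1}$ and $J\ge\frac14\log_4n$. Thus $\dim L\ge c_K\varepsilon^{-d/2}\log n$, as required. $\square$
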